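\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{State and Input Constrained MRAC: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constrained model reference adaptive controller (MRAC) should respect given state and input bounds, keep all signals bounded, and drive the tracking error to zero. Theorem~1 of Ghosh and Bhasin (arXiv:2206.13084) asserts these four properties for a saturated controller acting on an uncertain linear plant. This paper shows that the theorem is false as stated: its assumptions admit a plant for which no controller has all four properties. The four conclusions are then proved for a modified controller, under an added feasibility condition and for initial errors inside the barrier ellipsoid. The condition requires that an admissible input can reproduce the reference, and that admissible inputs can push the error strictly inward on the boundary of the ellipsoid. Partial converses are given for both requirements. The proof needs no auxiliary error system, parameter projection or case distinction, since one convexity inequality accounts for the saturation.
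\end{abstract}

\section{Introduction}
An adaptive controller for a safety critical plant has to keep the state in a prescribed region using a limited actuator. These demands compete, because a large corrective input may be needed while the parameters are still poorly known.

State constraints are commonly enforced with a barrier Lyapunov function (BLF) \cite{tee}, which was combined with MRAC in \cite{laff}. Input constraints have been handled by filtering the effect of saturation out of the error \cite{karason}, or by modifying the reference model \cite{lav}. Funnel control bounds the tracking error under saturation when a feasibility inequality holds \cite{hopfe}.

To meet both constraints, Ghosh and Bhasin \cite{gb} combine a BLF with the filter of \cite{karason}. The closest later result used for comparison here is that of Chattopadhyay, Sukumar and Natarajan \cite{csn}, who remark that arbitrary bounds may admit no solution. They treat single-input plants with an unknown input gain, using parameter projection with known bounds and a verifiable feasibility condition, and prove convergence to a \emph{modified} reference. Ghosh and Bhasin have also published a follow-up with a feasibility analysis \cite{gb2}. Its text was not available for this work, so no comparison with it is claimed.

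The aim of this paper is a simpler proof of \cite[Theorem~1]{gb}. \emph{That theorem cannot be proved as stated, because it is false.} For instance, its assumptions allow the plant $\dot x=-x+u$ with $|u|\le1$ and the unreachable reference $x_r\equiv2$. Two things are established instead.
\begin{enumerate}
\item The faulty step is identified and three counterexamples are given. They show that both the assumptions and the printed controller need to change.
\item All four conclusions are proved for a modified controller under a feasibility condition (Assumption~\ref{as:feas}), for initial errors in the barrier ellipsoid. The plant is multivariable, the reference is unmodified, the positive gains and initial estimates are arbitrary, and the controller uses no bound on the unknown parameters.
\end{enumerate}

The simplification comes from placing the barrier feedback inside the saturation and adapting on the difference between the applied and the certainty equivalence inputs. One inequality (Lemma~\ref{lem}) then takes the place of the auxiliary filter and two extra gain matrices in \cite{gb}, and of the switched update laws and case analysis in \cite{csn}. Neither the barrier lemma quoted in \cite{gb} nor Barbalat's lemma is invoked.

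The ingredients have precedents. The logarithmic barrier is that of \cite{tee,gb}. The update law is related to back-calculation anti-windup \cite{astrom} and feedback error learning \cite{kawato}. A gain that integrates the squared error is classical \cite{wb}. Boundary conditions for invariant ellipsoids, and their extension to the interior by scaling, are standard for known plants \cite{blanchini,hu}. The contribution on the design side is their combination and the resulting short proof.

Section~II states the problem and examines the design of \cite{gb}. Section~III proves the corrected theorem, Section~IV gives the counterexamples, and Section~V concludes.

\section{Problem Formulation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces. Positive definite matrices are symmetric. Piecewise continuous signals are taken right-continuous, and differential relations hold almost everywhere.

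\subsection{Problem Statement}
The plant and the reference model are
\begin{equation}
\dot x=Ax+Bu,\qquad \dot x_r=A_rx_r+B_rr, \label{plant}
\end{equation}
with $x,x_r\in\R^n$ and $u,r\in\R^m$. Only $A$ is unknown. The matrix $B$ has full column rank, $A_r$ is Hurwitz, and $r$ is bounded and piecewise continuous. Let $e\triangleq x-x_r$, and fix $\beta,u_{max}>0$.

\smallskip\noindent\textbf{State Constraint:} $\|x(t)\|\le\beta$ for all $t\ge0$.

\smallskip\noindent\textbf{Input Constraint:} $\|u(t)\|\le u_{max}$ for all $t\ge0$.

\smallskip
The hypotheses of \cite{gb}, in their original order, are as follows.

\begin{assumption}\label{as:ref}
$\|x_r(t)\|\le\alpha_1<\beta$ for all $t$, and $\dot x_r$ is bounded.
\end{assumption}
\begin{assumption}\label{as:old}
Some input meets both constraints.
\end{assumption}
\begin{assumption}\label{as:match}
$A+BK_x=A_r$ and $BK_r=B_r$ for some constant matrices $K_x$, $K_r$.
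\end{assumption}
\begin{assumption}\label{as:init}
$\|e(0)\|<k_b\triangleq\beta-\alpha_1$.
\end{assumption}

\noindent\textbf{Control Objective:} Ensure (i) the state constraint, (ii) the input constraint, (iii) boundedness of all closed-loop signals, and (iv) $e(t)\to0$.

\smallskip
Define the ideal input and its value along the reference by
\[
u^*\triangleq K_xx+K_rr,\qquad u_r\triangleq K_xx_r+K_rr .
\]
By Assumption~\ref{as:match}, $\dot e=f(t,e,u)$, where
\begin{equation}
f(t,e,z)\triangleq Ae+B(z-u_r)=A_re+B(z-u^*). \label{f}
\end{equation}
For estimates $\hat K_x$, $\hat K_r$, put $\tilde K_x\triangleq\hat K_x-K_x$, $\tilde K_r\triangleq\hat K_r-K_r$ and
\begin{equation}
v\triangleq\hat K_xx+\hat K_rr,\qquad \Delta u\triangleq u-v. \label{v}
\end{equation}
With adaptation gains $\Gamma_x,\Gamma_r>0$, the parameter error is measured by
\[
S\triangleq\tfrac12\tr(\tilde K_x^T\Gamma_x^{-1}\tilde K_x)
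+\tfrac12\tr(\tilde K_r^T\Gamma_r^{-1}\tilde K_r).
\]

\subsection{The Design of Ghosh and Bhasin}
In \cite{gb}, $u$ is obtained by clipping each entry of $v$ at $\pm u_{max}/\sqrt m$. Take $P,Q>0$ with $A_r^TP+PA_r=-Q$, and set
\begin{gather*}
\dot e_1=A_re_1+K_1\Delta u,\quad e_1(0)=0,\quad e_d=e-e_1,\\
D=k_b^2\lambda_{min}(P)-e^TPe,\quad p=P(e/D+e_d).
\end{gather*}
The update laws \cite[(21)]{gb}, with $\Gamma_d,\Gamma_1>0$, read
\begin{equation}
\begin{aligned}
\dot{\hat K}_x&=-\Gamma_xB^Tpx^T,&\dot{\hat K}_r&=-\Gamma_rB^Tpr^T,\\
\dot K_d&=-\Gamma_dp\Delta u^T,&\dot K_1&=-\Gamma_1Pe\Delta u^T/D.
\end{aligned}\label{old}
\end{equation}
Theorem~1 of \cite{gb} claims (i)--(iv) for this controller. Up to an additive constant, its Lyapunov function is
\begin{align*}
V_0=S+\tfrac12\big[&-\log D+e_d^TPe_d\\
&+\tr(K_d^T\Gamma_d^{-1}K_d)+\tr(K_1^T\Gamma_1^{-1}K_1)\big].
\end{align*}
Since $\dot e_d=A_re_d+B(v-u^*)+(B-K_1)\Delta u$, differentiation gives
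\begin{equation}
\dot V_0=-\frac{e^TQe}{2D}-\frac{e_d^TQe_d}{2}+p^T(B-K_1-K_d)\Delta u. \label{defect}
\end{equation}
The last term is absent in \cite{gb}, where $K_d$ is defined as $B-K_1$. However, \eqref{old} gives the two matrices separate dynamics, and
\[
\tfrac{d}{dt}(K_1+K_d)=-(\Gamma_dp+\Gamma_1Pe/D)\Delta u^T
\]
is in general nonzero during saturation. The calculation in \cite{gb} is valid along solutions that happen to preserve $K_1+K_d=B$, such as those that never saturate. Section~IV shows that the general conclusion is false.

\section{Proposed Methodology}
Choose any $P>0$ with $\lambda_{min}(P)\ge k_b^{-2}$, and let
\[
q\triangleq e^TPe,\qquad\Omega_e\triangleq\{e\in\R^n:q<1\},
\]
so that $\|e\|\le k_b\sqrt q$. If $P$ is the Lyapunov matrix of Section~II-B, scaled to $\lambda_{min}(P)=k_b^{-2}$, then $\Omega_e$ is exactly the set on which the barrier of \cite{gb} is finite.

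\subsection{Input Constraint Satisfaction Using Projection}
Let $\U$ be a nonempty closed convex subset of the ball $\|u\|\le u_{max}$, and let $\sat(y)$ be the point of $\U$ nearest to $y$. The inscribed cube gives the clipping used in \cite{gb}. The whole ball gives $\sat(y)=y/\max\{1,\|y\|/u_{max}\}$. Like every nearest-point map onto a closed convex set, $\sat$ is $1$-Lipschitz and satisfies
\begin{equation}
(\sat(y)-y)^T(\sat(y)-z)\le0\qquad\forall z\in\U. \label{proj}
\end{equation}
With $v$ and $\Delta u$ as in \eqref{v}, the proposed controller is
\begin{gather}
u=\sat(v-gB^TPe),\qquad g=\frac1{1-q}+\kappa, \label{ctrl}\\
\dot{\hat K}_x=\Gamma_x\Delta u\,x^T,\quad
\dot{\hat K}_r=\Gamma_r\Delta u\,r^T,\quad
\dot\kappa=\gamma q, \label{law}
\end{gather}
where $\gamma>0$ and $\kappa(0)\ge0$, so that $\kappa\ge0$ throughout. Without saturation $\Delta u=-gB^TPe$, and the matrix updates are the usual MRAC laws weighted by $g$.

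\begin{lemma}\label{lem}
Along \eqref{ctrl}, \eqref{law}, every $z\in\U$ satisfies
\[
g\,e^TP\dot e+\dot S\le g\,e^TPf(t,e,z)+\tfrac14\|z-u^*\|^2 .
\]
\end{lemma}
\begin{proof}
Taking $y=v-gB^TPe$ in \eqref{proj} gives
\[
g\,e^TPB(u-z)\le\Delta u^T(z-u).
\]
By \eqref{law}, $\dot S=\Delta u^T(v-u^*)$. Adding the two,
\begin{align*}
g\,e^TPB(u-z)+\dot S&\le\Delta u^T(z-u^*)-\|\Delta u\|^2\\
&\le\tfrac14\|z-u^*\|^2 .
\end{align*}
Finally, $\dot e=f(t,e,z)+B(u-z)$.
\end{proof}

The analysis may therefore replace the applied input by any admissible $z$, at a quadratic cost. This $z$ may depend on the unknown $A$, and it is chosen separately at each instant, so it needs no regularity.

\subsection{State Constraint Satisfaction Using BLF}
Assumption~\ref{as:old} is replaced by the following condition.

\begin{assumption}\label{as:feas}
There is $c>0$ such that, for every $t\ge0$,
\begin{enumerate}
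\item[(a)] $u_r(t)\in\U$;
\item[(b)] for each $\eta$ with $\eta^TP\eta=1$, some $z_\eta\in\U$ satisfies $\eta^TPf(t,\eta,z_\eta)\le-c$.
\end{enumerate}
\end{assumption}

The controller does not use $c$, $u_r$ or $z_\eta$. For $e\in\Omega_e$, write $e=\rho\eta$ with $\rho=\sqrt q$ and $\eta^TP\eta=1$, and choose
\[
z=(1-\rho)u_r+\rho z_\eta\in\U .
\]
Then $f(t,e,z)=\rho f(t,\eta,z_\eta)$ and $z-u^*=\rho(z_\eta-u_r-K_x\eta)$. With $L\triangleq2u_{max}+k_b\|K_x\|$, it follows that
\begin{equation}
e^TPf(t,e,z)\le-cq,\qquad\|z-u^*\|^2\le L^2q. \label{scale}
\end{equation}
Consider the barrier function
\[
W\triangleq\tfrac12\log\frac1{1-q}+\tfrac12\kappa q+S,
\]
whose derivative is $\dot W=g\,e^TP\dot e+\dot S+\gamma q^2/2$. Put $M\triangleq L^2/4+\gamma/2$. Lemma~\ref{lem} and \eqref{scale}, together with $q<1$ and $g\ge1+\kappa$, give
\begin{equation}
\dot W\le-cgq+Mq\le-cq+(M-c\kappa)q. \label{Wdot}
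\end{equation}
Since $\dot\kappa=\gamma q$, the last term is cancelled by adding a square:
\begin{equation}
V\triangleq W+\frac{(M-c\kappa)^2}{2c\gamma}
\quad\text{satisfies}\quad\dot V\le-cq. \label{Vdot}
\end{equation}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:ref}, \ref{as:match} and \ref{as:feas} hold, and let $e(0)\in\Omega_e$. For any $\Gamma_x,\Gamma_r>0$, $\gamma>0$, $\kappa(0)\ge0$ and any initial estimates, the closed loop \eqref{plant}, \eqref{ctrl}, \eqref{law} has a unique solution on $[0,\infty)$, and
\begin{enumerate}
\item[(i)] $e(t)\in\Omega_e$ and $\|x(t)\|<\beta$ for all $t\ge0$;
\item[(ii)] $\|u(t)\|\le u_{max}$ for all $t\ge0$;
\item[(iii)] all closed-loop signals are bounded;
\item[(iv)] $e(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) On the open set $q<1$, the equations for $(e,\hat K_x,\hat K_r,\kappa)$ are locally Lipschitz in the state and piecewise continuous in $t$. Hence there is a unique maximal solution. Each term of $V$ is nonnegative, so by \eqref{Vdot} each is at most $V(0)$. Thus $\hat K_x$, $\hat K_r$ and $\kappa$ are bounded, and
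\[
q\le1-\exp(-2V(0))<1 .
\]
The solution stays in a compact subset of its domain, so it exists for all $t\ge0$. Moreover, $\|x\|\le\alpha_1+k_b\sqrt q<\beta$.

(ii) The map $\sat$ takes values in $\U$.

(iii) The bounds in (i) and (ii) also bound $g$, $v$, $\Delta u$, $\dot e$ and the right-hand sides of \eqref{law}.

(iv) By \eqref{Vdot}, $\int_0^\infty q\,dt\le V(0)/c$. By (iii), $\dot q$ is bounded. Hence $\frac{d}{dt}q^2=2q\dot q$ is integrable, and $q$ has a limit. The limit is zero because $q$ is integrable.
\end{proof}

\begin{remark}\label{rem}
Let $P$ solve the Lyapunov equation, and suppose that $K_xx+K_rr(t)\in\U$ for all $t$ and all $\|x\|\le\beta$. When $\U$ is the whole ball, it suffices that
\[
\|K_x\|\beta+\|K_r\|\sup_t\|r(t)\|\le u_{max},
\]
which can be checked from an upper bound on $\|K_x\|$. Then Assumption~\ref{as:feas} holds, with $z_\eta=u_r+K_x\eta$ and $c=\lambda_{min}(Q)/(2\lambda_{max}(P))$. In this case one may also set $\gamma=0$ and $\kappa\equiv0$. Lemma~\ref{lem} with $z=u^*$ gives at once
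\[
\dot W\le g\,e^TPA_re\le-cq,
\]
and the proof of Theorem~\ref{thm} applies with $V=W$.
\end{remark}

\subsection{Partial Necessity of the Feasibility Condition}
The next result is not used in Theorem~\ref{thm}. It limits how far Assumption~\ref{as:feas} can be weakened, even when $A$ is known. Inputs are measurable functions with values in $\U$.

\begin{proposition}
Let Assumptions~\ref{as:ref} and \ref{as:match} hold.
\begin{enumerate}
\item[(a)] If $r$ and $x_r$ are $T$-periodic (for example, constant) and some input gives $e(t)\to0$, then Assumption~\ref{as:feas}(a) holds.
\item[(b)] If, from every initial time and every initial error in $\Omega_e$, some input keeps $e$ in $\Omega_e$, then Assumption~\ref{as:feas}(b) holds with $c=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Fix $t\ge0$ and $h>0$, and integrate $B(u-u_r)=\dot e-Ae$ over $[t+kT,t+kT+h]$. The right side tends to zero as the integer $k$ grows. Since $B$ is injective, the difference between the means of $u$ and $u_r$ over this interval tends to zero. The first mean lies in $\U$ and the second is independent of $k$, so the second lies in $\U$. Now let $h\downarrow0$.

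(b) Otherwise there are $t_0$ and a boundary point $\eta$ with $\min_{z\in\U}\eta^TPf(t_0,\eta,z)>0$. By continuity, there are $\delta,h>0$ such that $e^TPf(t,e,z)\ge\delta$ whenever $z\in\U$, $t\in[t_0,t_0+h]$ and $\|e-\eta\|\le2\delta$. As $f$ is bounded on this set, $h$ can be reduced so that every trajectory with $\|e(t_0)-\eta\|\le\delta$ stays within $2\delta$ of $\eta$ until $t_0+h$. Along it, $q$ grows by at least $2\delta h$. Hence every trajectory starting close enough to $\eta$ leaves $\Omega_e$, a contradiction.
\end{proof}

If Assumption~\ref{as:feas} holds only with $c=0$, then \eqref{Wdot} still gives $\dot W\le M$, while $\dot\kappa\le\gamma$. The compactness argument then applies on every finite interval, so (i) and (ii) remain true. Thus, given Assumption~\ref{as:feas}(a), the proposed controller makes $\Omega_e$ invariant whenever any choice of inputs in $\U$ can.

\section{Counterexamples}
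Three scalar examples are treated analytically. In all of them,
\begin{gather*}
B=B_r=1,\quad A_r=-1,\quad u_{max}=1,\quad\U=[-1,1],\\
\beta=4,\quad\alpha_1=k_b=2,
\end{gather*}
and $x_r\equiv r$ is constant. The matching gains are $K_x=-1-A$ and $K_r=1$. Each example satisfies Assumptions~\ref{as:ref}--\ref{as:init} and starts in the domain $|e|<2$ of the barrier. The number $P$ and the gains in \eqref{old} are arbitrary positive constants.

\begin{example}[No controller meets the objective]
Let $A=-1$, $r=2$ and $x(0)=2$. The input $u\equiv1$ gives $x=1+\exp(-t)$, so Assumption~\ref{as:old} holds, even with $|e|<k_b$ throughout. Every input with $|u|\le1$ gives $x(t)\le1+\exp(-t)$, and hence
\[
\limsup_{t\to\infty}e(t)\le-1 .
\]
Thus (ii) and (iv) are incompatible. This disproves \cite[Theorem~1]{gb}, however its update laws are interpreted.
\end{example}

\begin{example}[The objective is attainable, but safety fails]
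Let $A=1$, $r=0$ and $x(0)=1-\varepsilon$ with $0<\varepsilon<1$. The feedback $u=\sat(-2x)$ takes $x$ monotonically to zero, so it achieves (i)--(iv).

Now apply the controller of \cite{gb} with zero initial estimates. While $|v|<1$, one has $\Delta u=0$, so the inconsistency in \eqref{old} plays no role. In the limiting case $\varepsilon=0$, $v(0)=0$ and $\dot x(0)=1$. Hence there is $\tau>0$ such that $|v|<1$ and $|e|<2$ on $[0,\tau]$, and $x(\tau)>1$. By continuous dependence on initial data, the same holds for all small $\varepsilon>0$. After time $\tau$, every admissible input gives $\dot x\ge x-1$, so $x\to\infty$. No continuation satisfies both (i) and (ii). It is therefore not enough to strengthen Assumption~\ref{as:old} so that the feasible input also tracks.
\end{example}

\begin{example}[Assumption~\ref{as:feas} does not rescue the printed laws]
Let $A=-1$, $r=1$ and $x(0)=1/2$. Here $u^*\equiv1\in\U$, so Theorem~\ref{thm} applies to the proposed controller by Remark~\ref{rem}.

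Run instead the controller of Section~II-B, integrating all four laws \eqref{old} from $\hat K_x(0)=0$, $\hat K_r(0)=2$, $K_1(0)=0$ and $K_d(0)=1$. As long as $v>1$,
\[
u=1,\quad e=-\tfrac12\exp(-t),\quad x>0,\quad\Delta u<0 .
\]
It follows in turn that $\dot K_1<0$, $e_1\ge0$ and $p\le-Pe_1$. Therefore
\[
\dot{\hat K}_x\ge0,\qquad\dot{\hat K}_r\ge\Gamma_rPe_1\ge0 .
\]
Hence $v\ge2$ and $\Delta u\le-1$ on the whole interval of existence, and $D$ stays away from zero. A bounded solution would thus exist for all time. For $t\ge1$ it would satisfy $\dot e_1\ge-e_1+|K_1(1)|$ with $K_1(1)\ne0$, which forces $\hat K_r\to\infty$. So (iii) fails.
\end{example}

\section{Conclusion}
The main theorem of \cite{gb} is false under its stated assumptions, and its proof relies on an identity that its update laws do not preserve. The four conclusions hold for the controller \eqref{ctrl}, \eqref{law} under Assumption~\ref{as:feas}, from every initial error in the barrier ellipsoid. The proof consists of a projection inequality, a convex combination and one Lyapunov estimate. Disturbances and an unknown input matrix are not treated here.

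\end{document}
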